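# A sharp depth threshold for margin maximization by the regularized natural gradient method

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines which classifier is selected by the natural gradient method when its regularization is proportional to the norm of the residual. We treat the cross-entropy loss, smooth semialgebraic networks that are homogeneous of degree $L>1$, and the discrete iteration with unit steps. From every separating point of sufficiently large scale, the loss decreases with asymptotic ratio $1/e$ and the iterates converge in direction. If $L\le 2$, the limit is a KKT point of the max-margin problem. If $L>2$, then under a constraint qualification the initially worst sample remains a support vector forever, and the margin can be arbitrarily far from optimal. Both statements follow from an integral test: when the regularization is multiplied by $s(\|\theta\|)$, margin maximization is guaranteed exactly when $\int^\infty s(r)r^{1-L}\,dr$ diverges. In particular, the factor $\|\theta\|^{L-2}$ restores it at every depth without changing the asymptotic rate.**

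***Index Terms*—Natural gradient method, Fisher information matrix, implicit bias, homogeneous networks, directional convergence**

## I. Introduction

Training a network $f(x,\theta)\in\mathbb R^m$ on labeled data $\{(x_i,y_i)\}_{i=1}^N$ with the cross-entropy loss leads to the problem

$$\min_{\theta\in\mathbb R^n}\ h(\theta)=\frac1N\sum_{i=1}^N\log\Big(1+\sum_{c\ne y_i}e^{-z_{ic}(\theta)}\Big),\tag{1}$$

where $z_{ic}(\theta)=f_{y_i}(x_i,\theta)-f_c(x_i,\theta)$ are the margins. Wu, Hu, Zhang and Wen [1] analyze a regularized natural gradient method (NGM) whose full-batch form is

$$\theta_{k+1}=\theta_k+d_k,\qquad d_k=-\big(F(\theta_k)+\lambda_kI\big)^{-1}\nabla h(\theta_k),\qquad \lambda_k=\frac{\sigma_k}{\sqrt N}\|\mathcal G(\theta_k)\|.\tag{2}$$

Here $F$ is the Fisher information matrix (FIM), and the residual $\mathcal G$ collects the gradients of the individual losses with respect to the network outputs. For constant $\sigma_k$, they obtain a quadratic rate near minimizers at which $\mathcal G$ vanishes.

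For (1), the residual vanishes at no finite point. It can tend to zero only as the parameters go to infinity, and the classifier is then determined by their direction. In this limit, $F(\theta_k)$ and the particular $\lambda_k$ in (2) decay at the same exponential rate, so it is unclear whether the Fisher geometry or the Euclidean one prevails. We therefore ask: *does (2) maximize the margin?*

### A. Literature review

The NGM goes back to [2]; see [3] for a survey. Regularization by the residual norm comes from the Levenberg–Marquardt method for nonlinear equations [4]. The analyses in [1], [5] concern the speed of convergence and do not identify a limiting classifier for (1).

Gradient descent maximizes the margin for linear models [6] and linear networks [7]. For homogeneous networks, its limit directions are Karush–Kuhn–Tucker (KKT) points of the max-margin problem [8]. Convergence of the direction is proved for the gradient flow in [9], and for gradient descent on nearly homogeneous networks in [10]. There are related margin results for steepest descent [11], mirror flow [12], and Adam and Muon [13].

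Two works are closest to ours. Kerekes, Mészáros and Huszár [14] study the *unregularized* natural gradient flow. They show that its invariance excludes a Euclidean margin bias, and that with a Jacobian of full row rank all margins grow at the same linear rate. Gronich and Vardi [15] find a threshold for continuous-time Adam which, for a constant learning rate, also lies at degree two. Beyond their threshold, the rescaled preconditioner converges and the limits are KKT points for a trajectory-dependent norm. Our mechanism is different: the norm remains Euclidean, but inequality constraints turn into equalities. We know of no earlier description of the limit direction of a regularized natural gradient or Gauss–Newton iteration on homogeneous networks.

We borrow the smoothed margin from [8], the dual weights from [16], and the Łojasiewicz approach to finite length from [9], [17].

### B. Contribution

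Let the margins be homogeneous of degree $L$, which is the depth in the case of a linear network. Let $\sigma_k$ be comparable to $s(\|\theta_k\|)$, and let the starting point separate the data and have sufficiently large norm. Our results are as follows.

- The loss converges Q-linearly with ratio $1/e$, and $\theta_k/\|\theta_k\|$ converges (Theorem 1). No rank condition, step size restriction or assumption on the later trajectory is used.
- If $\int^\infty s(r)r^{1-L}dr=\infty$, the limit is a KKT point of the max-margin problem (Theorem 2). For the constant $\sigma_k$ of [1], this is the range $L\le2$.
- If the integral is finite and a constraint qualification holds, every margin that starts within a bounded distance of the smallest one stays within a bounded distance forever (Theorem 3). Any feasible set of margin constraints can then be forced to hold with equality from an open set of starting points (Corollary 1).
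- For linear networks on linearly independent data, we find all possible limits (Proposition 1). This shows that the test is sharp at every depth $L\ge 2$.

**Notation.** We write $[M]=\{1,\dots,M\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for the vector of ones. For positive quantities, $a\asymp b$ means $a=O(b)$ and $b=O(a)$. When a single iteration is discussed, we drop the index $k$ and mark the next iterate by $+$.

**Organization.** Section II rewrites the step in terms of the margins. Section III proves directional convergence, and Section IV proves the integral test. Section V treats linear networks.

## II. Relations between the FIM, the margins, and the step

We enumerate the pairs $(i,c)$ with $c\ne y_i$ by $j\in[M]$, where $M=N(m-1)$. Throughout, $z_j(t\theta)=t^Lz_j(\theta)$ for $t>0$, and $J(\theta)\in\mathbb R^{M\times n}$ is the Jacobian of $z=(z_j)_j$. Thus $J(t\theta)=t^{L-1}J(\theta)$ and $J(\theta)\theta=Lz(\theta)$.

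### A. The gradient and the FIM

Let $S_i=\sum_{c\ne y_i}e^{-z_{ic}}$. The predicted probability of a wrong class is $p_{ic}=e^{-z_{ic}}/(1+S_i)$. We collect these numbers in $p_i\in\mathbb R^{m-1}$ and $p\in\mathbb R^M$.

With the convention $z_{iy_i}=0$, the FIM of sample $i$ is the covariance of $\nabla z_{ic}$ when $c$ follows the predicted distribution. Hence

$$\nabla h=-\frac1NJ^\top p,\qquad F=\frac1NJ^\top HJ,\tag{3}$$

where $H$ is block diagonal with blocks $\mathrm{Diag}(p_i)-p_ip_i^\top$. The $i$-th block of $\mathcal G$ consists of $p_i$ and the entry $-\mathbf 1^\top p_i$, so $\|\mathcal G\|\asymp\|p\|_1$.

### B. The max-margin problem

Let $z_{\min}=\min_jz_j$ and $\mathcal A(\theta)=\{j:z_j(\theta)=z_{\min}(\theta)\}$. The max-margin problem is

$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad z_j(\theta)\ge1,\quad j\in[M].\tag{4}$$

We call a point with $z_{\min}(\theta)=1$ *equality-stationary* if

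$$\theta=\sum_{j\in\mathcal A(\theta)}c_j\nabla z_j(\theta)\quad\text{for some real } c_j.\tag{5}$$

It is a KKT point of (4) if the $c_j$ can be chosen nonnegative.

### C. A normalized form of the step

Define

$$r=\|\theta\|,\quad u=\frac\theta r,\quad \Phi=-\log\sum_je^{-z_j(\theta)},\quad\gamma=\frac{\Phi}{r^L},\quad q_j=e^{\Phi-z_j(\theta)}.$$

Then $q$ is a probability vector, and

$$z_{\min}(\theta)-\log M\le\Phi\le z_{\min}(\theta),\qquad \log\frac1{q_j}=z_j(\theta)-\Phi=r^L\big(z_j(u)-\gamma\big).\tag{6}$$

For $\Phi>0$, we split the step into radial and tangential parts and rescale the regularization:

$$d=\frac{r}{L\Phi}(\alpha u+\beta),\quad \beta\perp u,\qquad \mu=N\lambda e^\Phi,\qquad\varepsilon=\frac{\mu r^2}{(L\Phi)^2}.\tag{7}$$

Define $v,\nu\in\mathbb R^M$ and the scalars $\eta,D\ge0$ by

$$q_jv_j=\varepsilon\nu_j=e^\Phi\big(p-HJ(\theta)d\big)_j,\qquad \eta=\frac1\varepsilon\sum_jq_jv_j^2,\qquad D=(1-\alpha)^2+\|\beta\|^2+\frac\eta2.\tag{8}$$

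By (3), the linear system in (2) takes the two equivalent forms

$$\mu d=\varepsilon J(\theta)^\top\nu,\qquad J(u)^\top\nu=L\gamma(\alpha u+\beta).\tag{9}$$

Thus $\nu$ plays the role of the multipliers in (5). Its entries may be negative, and we have no a priori bound on them.

## III. Directional convergence of the NGM

### A. Estimates for one iteration

**Assumption 1.**

*(a) Each $z_j$ is semialgebraic and positively homogeneous of degree $L>1$. On $\mathbb R^n\setminus\{0\}$ it is differentiable with a locally Lipschitz gradient.*

*(b) There are $c_0\ge1$, $\delta\in(0,1]$ and a continuous function $s$ on $[1,\infty)$ such that*

$$c_0^{-1}r^{\delta-2}\le s(r)\le c_0r^{2L-2-\delta},\qquad s(r')\le c_0s(r)\ \text{ if }\ \tfrac12\le r'/r\le2,$$

*and $c_0^{-1}s(r_k)\le\sigma_k\le c_0s(r_k)$ whenever $r_k\ge1$.*

**Remark 1.** Part (a) covers fully connected, diagonal and convolutional linear networks, and bias-free networks with the activation $\max\{t,0\}^2$. With this activation, the two-layer model [1, eq. (65)] has $L=2$ if the outer weights are fixed and $L=3$ if they are trained. Part (b) allows any rule that keeps $\sigma_k$ in a compact subinterval of $(0,\infty)$. It also allows $\sigma_k=r_k^a$ for $-2<a<2L-2$.

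Fix $\kappa>0$. The starting points will lie in

$$\Omega(\kappa,R)=\{\theta:\ \|\theta\|\ge R,\ z_{\min}(\theta/\|\theta\|)\ge\kappa\}.$$

We call an iterate *regular* if $\gamma\ge\kappa/2$ and $\Phi\ge\Phi_*$, where $\Phi_*$ is a sufficiently large constant. Unless stated otherwise, $\Phi_*$, $C$ and the constants in $O(\cdot)$ depend only on $z,N,m,c_0,\delta$ and $\kappa$.

Put $\omega=\Phi^{-\delta/L}$. Since $\gamma$ is bounded above and $\|\mathcal G\|\asymp e^{-\Phi}$, every regular iterate satisfies

$$\Phi\asymp r^L,\quad \mu\asymp s(r),\quad\varepsilon\asymp s(r)r^{2-2L},\quad \varepsilon+\Phi^{-1}=O(\omega),\quad\varepsilon^{-1}=O(\omega\Phi^2).\tag{10}$$

The argument has three steps. We first show that one iteration changes each margin by a bounded amount. We then show that $\gamma$ increases up to summable errors. Finally, a Łojasiewicz-type inequality for unbounded signed multipliers gives finite length.

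**Lemma 1.** *Under Assumption 1, at a regular iterate the quantities $\alpha,\beta,\eta,v$ are $O(1)$, and*

$$J(\theta)d=\mathbf 1-v+O(\Phi^{-2}),\tag{11}$$

$$\mathbf 1^\top\nu=\alpha+O(\sqrt\omega),\qquad\sum_j|\nu_j|\,|z_j(u)-\gamma|=O(\sqrt\omega),\tag{12}$$

$$1-\alpha\ge D-C\omega.\tag{13}$$

*Proof.* Write $J=J(\theta)$. Since $F\succeq0$, we have $\|d\|\le e^\Phi\|J^\top p\|/\mu=O(r^{L+1})$, and so $Jd=O(\Phi^2)$. For $j=(i,c)$, definition (8) gives

$$v_j=\frac{1-(Jd)_j+\sum_{c'\ne y_i}p_{ic'}(Jd)_{ic'}}{1+S_i}.$$

As $\mathbf 1^\top p_i\le S_i\le e^{-\Phi}$, we obtain (11), even with the error $O(\Phi^2e^{-\Phi})$.

The Cauchy–Schwarz inequality, the bound $q_j\log^2q_j\le1$ and (10) give

$$\|\nu\|_1+\sum_j|\nu_j|\log\frac1{q_j}\le(1+\sqrt M)\sqrt{\eta/\varepsilon}=O(\Phi\sqrt{\eta\omega}).\tag{14}$$

By (6), it follows that $\sum_j|\nu_j||z_j(u)-\gamma|=O(\sqrt{\eta\omega})$. The inner product of the second equation of (9) with $u$ is $\sum_j\nu_jz_j(u)=\gamma\alpha$. Hence $\mathbf 1^\top\nu=\alpha+O(\sqrt{\eta\omega})$.

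The inner product of the first equation of (9) with $d$ is $\alpha^2+\|\beta\|^2=\nu^\top Jd$. Using (11), (14) and $\nu^\top v=\eta$, we find

$$\alpha(1-\alpha)=\|\beta\|^2+\eta+O(\sqrt{\eta\omega})\ge\|\beta\|^2+\frac\eta2-C\omega.$$

The left side is at most $1/4$, which bounds $\beta$ and $\eta$ and proves (12). The right side is bounded below, which bounds $\alpha$. Adding $(1-\alpha)^2$ to both sides proves (13). Finally, $d=O(r/\Phi)$ by (7), so $Jd=O(1)$, and $v=O(1)$ by (11). □

The next lemma contains the relation (17) behind the threshold. To first order, $q$ moves toward the multiplier vector $\nu$ with gain $\varepsilon$.

**Lemma 2.** *Let $\zeta=\varepsilon\eta+\|\beta\|^2/\Phi+\Phi^{-2}$. Under Assumption 1, at a regular iterate,*

$$\Phi^+=\Phi+1+O(\omega),\tag{15}$$

$$\log\frac{\gamma^+}{\gamma}=\frac{1-\alpha+O(\omega)}\Phi,\qquad\|u^+-u\|=O\Big(\frac{\|\beta\|}\Phi\Big),\tag{16}$$

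$$q^+=q+\varepsilon\big(\nu-(\mathbf 1^\top\nu)q\big)+O(\zeta),\tag{17}$$

$$\Big|\log\frac{q_j^+}{q_j}\Big|\le C\Big(|v_j|+\varepsilon+\frac{\|\beta\|^2}\Phi+\frac{1}{q_j\Phi^2}\Big),\qquad j\in[M].\tag{18}$$

*Proof.* Write $\theta^+=(1+\chi)\theta+d^\perp$, where $\chi=\alpha/(L\Phi)$ and $d^\perp=r\beta/(L\Phi)$. By homogeneity, $\nabla z_j$ has Lipschitz constant $O(r^{L-2})$ on the ball of radius $r/2$ around $\theta$. An expansion at $(1+\chi)\theta$ therefore gives

$$z_j^+=(1+\chi)^Lz_j+(1+\chi)^{L-1}\nabla z_j(\theta)^\top d^\perp+O(\|\beta\|^2/\Phi).$$

By (11) and Euler's identity, $\nabla z_j(\theta)^\top d^\perp=1-v_j-L\chi z_j+O(\Phi^{-2})$. Set

$$b_1=(1+\chi)^{L-1}=1+O(\Phi^{-1}),\qquad b_2=b_1\big(1-(L-1)\chi\big)-1=O(\Phi^{-2}).$$

Then

$$z_j^+-z_j=b_1(1-v_j)+b_2z_j+O\big(\|\beta\|^2/\Phi+\Phi^{-2}\big).$$

We substitute $z_j=\Phi+\log(1/q_j)$ and write the result as $z_j^+-z_j=b-\tilde v_j$. Here $b=b_1+b_2\Phi=1+O(\Phi^{-1})$ does not depend on $j$, and

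$$|\tilde v_j-v_j|\le C\Big(\frac{|v_j|+\|\beta\|^2}{\Phi}+\frac{1+\log(1/q_j)}{\Phi^2}\Big).\tag{19}$$

Since $\log(1/q_j)=O(\Phi)$, we have $\tilde v_j=v_j+O(\Phi^{-1})$. Thus $\tilde v=O(1)$ and $\sum_jq_j\tilde v_j^2=O(\zeta)$. Moreover, $\sum_jq_j|v_j|\le\sqrt{\varepsilon\eta}$ and $1+\log(1/q_j)\le1/q_j$, so (19) gives $\sum_jq_j|\tilde v_j-v_j|=O(\zeta)$. Consequently,

$$q_je^{\tilde v_j}=q_j+\varepsilon\nu_j+O(\zeta),\qquad Z:=\sum_jq_je^{\tilde v_j}=1+\varepsilon\mathbf 1^\top\nu+O(\zeta).\tag{20}$$

In particular, $\log Z=O(\varepsilon+\zeta)=O(\omega)$ by (12).

By definition, $\Phi^+=\Phi+b-\log Z$ and $q_j^+=q_je^{\tilde v_j}/Z$. The first identity gives (15), and the second, together with (19), gives (18). From (20),

$$q^+-q=Z^{-1}\big(\varepsilon\nu-\varepsilon(\mathbf 1^\top\nu)q+O(\zeta)\big).$$

Here $\varepsilon\|\nu\|_1\le\sqrt\zeta$ and $Z^{-1}=1+O(\sqrt\zeta)$, which proves (17).

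Finally, $(r^+/r)^2=(1+\chi)^2+O(\Phi^{-2})$, so $L\log(r^+/r)=\alpha/\Phi+O(\Phi^{-2})$. With (15), this proves the first part of (16). The second part holds because $u^+$ is the normalization of $u+\beta/(L\Phi(1+\chi))$. □

### B. Convergence of the direction

**Lemma 3.** *Under Assumption 1, there is $R$ such that for every $\theta_0\in\Omega(\kappa,R)$ all iterates are regular and $\frac12\le\Phi_{k+1}-\Phi_k\le\frac32$. Moreover, $\gamma_k$ has a limit $\bar\gamma\ge\kappa/2$, and*

$$\sum_{l\ge k}\frac{D_l}{\Phi_l}\le\log\frac{\bar\gamma}{\gamma_k}+C\omega_k,\qquad\bar\gamma\ge z_{\min}(u_0)-C\omega_0.\tag{21}$$

*Proof.* For large $R$, (6) gives $\gamma_0\ge3\kappa/4$, and $\theta_0$ is regular. Suppose that $\theta_0,\dots,\theta_k$ are regular. For $l\le k$, (15) gives the stated bounds on $\Phi_{l+1}-\Phi_l$, while (13) and (16) give

$$\log\gamma_{l+1}-\log\gamma_l\ge(D_l-C\omega_l)/\Phi_l.\tag{22}$$

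Comparison with an integral shows that $\sum_{l\le k}\omega_l/\Phi_l=O(\omega_0)$. Hence $\gamma_{k+1}\ge\gamma_0e^{-C\omega_0}\ge\kappa/2$ if $R$ is large, and $\theta_{k+1}$ is regular.

By (22), the sequence $\log\gamma_k+C\sum_{l<k}\omega_l/\Phi_l$ is nondecreasing. It is also bounded, so $\gamma_k$ converges. Summing (22) and using (6) gives (21). □

We use the following standard facts on semialgebraic sets [18], [19].

- **(S1)** A set defined by a first-order formula from semialgebraic sets is semialgebraic. A semialgebraic set has finitely many connected components, and each of them is connected by continuous paths that are $C^1$ outside finitely many points.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** A semialgebraic function $\phi$ on $(0,1)$ has a convergent Puiseux expansion near $0$. Hence $|\phi'(t)|\le C_\phi|\phi(t)|/t$ for small $t$. If $\phi$ is bounded, then also $|\phi'(t)|\le C_\phi t^{-\vartheta}$ for some $\vartheta<1$.

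**Lemma 4.** *Let Assumption 1 (a) hold and let $\bar\gamma\in\mathbb R$. There are $\vartheta\in[\frac12,1)$ and $c,t_*>0$ with the following property. If $\|u\|=1$, $\gamma\in\mathbb R$ and $\nu\in\mathbb R^M$ satisfy*

$$0<t:=|\gamma-\bar\gamma|<t_*,\qquad\mathbf 1^\top\nu\ge\tfrac12,\qquad\sum_j|\nu_j|\,|z_j(u)-\gamma|\le t^2,\tag{23}$$

*then $\|(I-uu^\top)J(u)^\top\nu\|\ge ct^\vartheta$.*

*Proof.* Constants in this proof may depend on $\bar\gamma$. It suffices to treat $\gamma=\bar\gamma+\varsigma t$ separately for each sign $\varsigma=\pm1$.

Let $X_t$ be the set of pairs $(u,\nu)$ with $\|u\|=1$ that satisfy the last two conditions in (23). By (S1), either $X_t$ is empty for all small $t$, and there is nothing to prove, or it is nonempty for all small $t$. In the second case, let $\psi(t)$ be the infimum of $\|(I-uu^\top)J(u)^\top\nu\|$ over $X_t$. By (S1) and (S2), there is a semialgebraic curve $(u(t),\nu(t))\in X_t$ along which this norm is at most $\psi(t)+t$.

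Put $\phi_j(t)=z_j(u(t))-\bar\gamma-\varsigma t$. By (S3), for small $t$ we have $|\phi_j'|\le C|\phi_j|/t$ and $\|u'\|\le Ct^{-\vartheta}$ with some $\vartheta\in[\frac12,1)$. Since $u'\perp u$,

$$Ct^{-\vartheta}\big(\psi(t)+t\big)\ge|\nu^\top J(u)u'|=\Big|\sum_j\nu_j(\varsigma+\phi_j')\Big|\ge\frac12-\frac Ct\sum_j|\nu_j||\phi_j|\ge\frac12-Ct.$$

As $\vartheta<1$, this gives $\psi(t)\ge ct^\vartheta$ for small $t$. □

**Theorem 1.** *Let Assumption 1 hold and let $\theta_0\in\Omega(\kappa,R)$, with $R$ as in Lemma 3. Then $h(\theta_{k+1})/h(\theta_k)\to1/e$. With $E_k=D_k+\omega_k^{1/4}$, we have*

$$\sum_k\frac{\sqrt{E_k}}{\Phi_k}<\infty.\tag{24}$$

*In particular, $\sum_k\|u_{k+1}-u_k\|<\infty$, and $u_k$ converges to a point $\bar u$ with $z_{\min}(\bar u)=\bar\gamma>0$.*

*Proof.* We have $Nh=\sum_i\log(1+S_i)=e^{-\Phi}(1+O(e^{-\Phi}))$. The first claim thus follows from (15).

In the rest of the proof, constants may depend on $\bar\gamma$. Let $t_k=|\gamma_k-\bar\gamma|$. We claim that $t_k^\vartheta\le C\sqrt{E_k}$ for all large $k$. We may assume that $0<t_k<\min\{t_*,1\}$, and we distinguish three cases.

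- If $\mathbf 1^\top\nu_k<1/2$, then $\alpha_k<3/4$ by (12). Hence $E_k\ge1/16$.
- If the last condition of (23) fails, then $t_k^2\le C\sqrt{\omega_k}$ by (12). Hence $t_k^\vartheta\le t_k^{1/2}\le C\omega_k^{1/8}$.
- Otherwise, Lemma 4 and (9) give $ct_k^\vartheta\le L\gamma_k\|\beta_k\|$.

This proves the claim.

Let $\Gamma_k=\sum_{l\ge k}E_l/\Phi_l$. By (21) and comparison with an integral, $\Gamma_k\le C(t_k+\omega_k^{1/4})$. The claim then gives $\Gamma_k^\vartheta\le C\sqrt{E_k}$ for large $k$. By the concavity of $t\mapsto t^{1-\vartheta}$,

$$\frac{\sqrt{E_k}}{\Phi_k}=\frac{\Gamma_k-\Gamma_{k+1}}{\sqrt{E_k}}\le C\,\frac{\Gamma_k-\Gamma_{k+1}}{\Gamma_k^\vartheta}\le\frac C{1-\vartheta}\big(\Gamma_k^{1-\vartheta}-\Gamma_{k+1}^{1-\vartheta}\big).$$

Summation proves (24). The remaining statements follow from (16) and (6). □

**Remark 2.** The quadratic model of [1] predicts the decrease $-\frac12\nabla h^\top d$. By (3), (11) and (12), this equals $\frac1{2N}e^{-\Phi}(1+O(\omega))$. The ratio of actual to predicted decrease is therefore $2(1-e^{-1})+O(\omega)$, which exceeds $1$ for large $R$, so the ratio test accepts every step. Our results thus also cover the full-batch form of [1, Algorithm 1] when $\sigma_k$ is capped.

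## IV. An integral test for margin maximization

We now identify the *normalized limit* $\bar\theta=\bar u/\bar\gamma^{1/L}$, which satisfies $z_{\min}(\bar\theta)=1$. The deciding quantity is the total gain $\sum_k\varepsilon_k$ in (17).

For $\phi\in[\Phi_k,\Phi_{k+1}]$, we have $r_k\asymp\phi^{1/L}$. By (10) and Assumption 1 (b), $\varepsilon_k\asymp s(\phi^{1/L})\phi^{2/L-2}$. Integrating over $\phi$ and substituting $\phi=r^L$ gives

$$\sum_{k\ge0}\varepsilon_k\asymp\int_{\Phi_0^{1/L}}^\infty s(r)\,r^{1-L}\,dr.\tag{25}$$

### A. The divergent case

**Theorem 2.** *In the setting of Theorem 1, suppose that $\int_1^\infty s(r)r^{1-L}dr=\infty$. Then $\bar\theta$ is a KKT point of (4).*

*Proof.* Consider the residual $P_k=J(u_k)^\top q_k-L\gamma_ku_k$. Since $J$ is Lipschitz continuous on the unit sphere, (16) gives

$$P^+-P=J(u)^\top(q^+-q)+O(\sqrt E/\Phi).$$

By (17) and (9),

$$J(u)^\top(q^+-q)=\varepsilon\Big(L\gamma(\alpha u+\beta)-(\mathbf 1^\top\nu)J(u)^\top q\Big)+O(\zeta).$$

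By Lemma 1, each of $\alpha-1$, $\beta$, $\eta$, $\mathbf 1^\top\nu-1$ and $\Phi^{-1}$ is $O(\sqrt E)$. Therefore

$$P_{k+1}=(1-\varepsilon_k)P_k+O\big((\varepsilon_k+\Phi_k^{-1})\sqrt{E_k}\big).\tag{26}$$

We have $\varepsilon_k\le1$ because $\Phi_*$ is large. Taking norms and summing gives

$$\sum_{k<K}\varepsilon_k\|P_k\|\le\|P_0\|+C\sum_{k\ge0}\frac{\sqrt{E_k}}{\Phi_k}+C\sum_{k<K}\varepsilon_k\sqrt{E_k}.\tag{27}$$

Let $I_i=\{k:2^i\le k<2^{i+1}\}$. For large $i$, we have $\Phi_k\asymp2^i$ on $I_i$. By (10) and Assumption 1 (b), the values of $\varepsilon_k$ on $I_i$ are comparable to one another. Hence, by (24),

$$\sum_{k\in I_i}\varepsilon_k\sqrt{E_k}\le C\Big(\sum_{k\in I_i}\varepsilon_k\Big)\sum_{k\in I_i}\frac{\sqrt{E_k}}{\Phi_k}=o\Big(\sum_{k\in I_i}\varepsilon_k\Big).$$

By (25), $\sum_k\varepsilon_k=\infty$. Dividing (27) by $\sum_{k<K}\varepsilon_k$ and letting $K=2^i\to\infty$, we obtain $\liminf_k\|P_k\|=0$.

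Choose a subsequence along which $P_k\to0$ and $q_k\to\bar q\ge0$. Then $L\bar\gamma\bar u=J(\bar u)^\top\bar q$. By (6), $\bar q_j=0$ for $j\notin\mathcal A(\bar u)$. After rescaling, this is (5) at $\bar\theta$ with nonnegative coefficients. □

**Remark 3.** Theorem 2 applies to constant $\sigma_k$ if $1<L\le2$, and to $\sigma_k=\|\theta_k\|^{L-2}$ for every $L>1$. Theorems 1 and 2 also hold for a run started anywhere, provided that along some subsequence $r_k\to\infty$ and $z_{\min}(u_k)$ stays above a positive constant $\kappa$. Indeed, such a run enters $\Omega(\kappa,R)$.

### B. The convergent case

Here we add the linear independence constraint qualification.

**Assumption 2.** *Whenever $z_{\min}(\theta)>0$, the gradients $\nabla z_j(\theta)$, $j\in\mathcal A(\theta)$, are linearly independent.*

**Remark 4.** Assumption 2 is generic for two classes when $f$ is also homogeneous of some degree $\iota>0$ in $x$. Replacing $x_j$ by $t_jx_j$, with $t_j>0$, multiplies $z_j$ by $t_j^\iota$. The assumption then holds if, for each $A\subset[N]$, the vector $(t_j^{-\iota})_{j\in A}$ is a regular value of $(z_j)_{j\in A}$. The critical values of a $C^1$ semialgebraic map form a null set, so this is true for almost every $t$.

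**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that $\int_1^\infty s(r)r^{1-L}dr<\infty$. For all $\kappa>0$ and $T\ge0$, there are $R$ and $T'$ such that the following holds for every $\theta_0\in\Omega(\kappa,R)$.*

*(i) If $z_j(\theta_0)\le z_{\min}(\theta_0)+T$, then $z_j(\theta_k)\le z_{\min}(\theta_k)+T'$ for all $k$, and $j\in\mathcal A(\bar\theta)$. In particular, $\mathcal A(\theta_0)\subset\mathcal A(\bar\theta)$.*

*(ii) The normalized limit $\bar\theta$ is equality-stationary.*

*Proof.* We first bound the multipliers. There are $\tau,c>0$ such that $\|J(u)^\top\xi\|\ge c\|\xi\|_1$ whenever $\|u\|=1$, $z_{\min}(u)\ge\kappa/2$, and $\xi$ is supported on

$$I(u)=\{j:z_j(u)\le z_{\min}(u)+\tau\}.$$

Otherwise, we could let $\tau,c\to0$ and pass to a limit of pairs $(u,\xi)$ with $\|\xi\|_1=1$, which would contradict Assumption 2.

At a regular iterate and for $j\notin I(u)$, (6), (10) and Lemma 1 give

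$$|\nu_j|=q_j|v_j|/\varepsilon\le C\Phi^2e^{-\tau r^L}=O(1).\tag{28}$$

Since $J(u)^\top\nu=O(1)$ by (9), it follows that $\nu=O(1)$. Thus $|v_j|\le C\varepsilon/q_j$ for all $j$, and (18) becomes

$$\log q_{k+1,j}\ge\log q_{k,j}-C_1\frac{\|\beta_k\|^2}{\Phi_k}-C_1\frac{\varepsilon_k+\Phi_k^{-2}}{q_{k,j}}.\tag{29}$$

By (21), $\sum_k\|\beta_k\|^2/\Phi_k\le C_2$. Neither $C_1$ nor $C_2$ depends on $\theta_0$ or $R$.

Set $q_*=M^{-1}e^{-T-C_1C_2-1}$. By (25) and Lemma 3, we can choose $R$ so large that

$$C_1\sum_{k\ge0}(\varepsilon_k+\Phi_k^{-2})\le q_*.$$

Let $j$ be as in (i). Then $q_{0,j}\ge e^{-T}/M$ by (6). If $q_{l,j}\ge q_*$ for all $l\le k$, then summing (29) gives

$$\log q_{k+1,j}\ge-T-\log M-C_1C_2-1=\log q_*.$$

By induction, $q_{k,j}\ge q_*$ for all $k$. By (6), the bound in (i) holds with $T'=\log(1/q_*)$. Dividing it by $r_k^L$ and letting $k\to\infty$ shows that $j\in\mathcal A(\bar\theta)$.

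For (ii), note that $\sum_kD_k/\Phi_k<\infty$ while $\sum_k1/\Phi_k=\infty$. Hence there is a subsequence along which $D_k\to0$ and $\nu_k\to\bar\nu$. By (9), $J(\bar u)^\top\bar\nu=L\bar\gamma\bar u$. If $j\notin\mathcal A(\bar u)$, then for large $k$ the bound (28) holds with $(z_j(\bar u)-\bar\gamma)/2$ in place of $\tau$. Thus $\bar\nu_j=0$, and (5) follows by rescaling. □

The starting point can therefore impose equality constraints of our choice.

**Corollary 1.** *Let the assumptions of Theorem 3 hold. Let $A\subset[M]$ be a nonempty set for which the problem*

$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad z_j(\theta)=1\ \ (j\in A),\qquad z_j(\theta)\ge1\ \ (j\notin A)\tag{30}$$

*is feasible. There is $\kappa>0$ such that, for all large $R$, the set $\Omega(\kappa,R)$ contains a nonempty open set of starting points for which $\bar\theta$ is a global solution of (30).*

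*Proof.* We first show that the equality-stationary points have only finitely many different norms. Those with a given active set form a semialgebraic set. Along a path in this set, (5) gives $\theta^\top\theta'=\sum_jc_j\frac{d}{dt}z_j(\theta)=0$. By (S1), the norm is constant on each of finitely many components.

Let $\theta^*$ solve (30), and put $\gamma^*=\|\theta^*\|^{-L}$ and $\kappa=\gamma^*/2$. Choose $\tau\in(0,\kappa)$ such that no equality-stationary point has $\|\theta\|^{-L}\in(\gamma^*-2\tau,\gamma^*)$. The set

$$U=\big\{\theta:\ \|\theta\|>R,\ \ z_{\min}(\theta/\|\theta\|)>\gamma^*-\tau,\ \ z_j(\theta)<z_{\min}(\theta)+1\ \text{ for all } j\in A\big\}$$

is an open subset of $\Omega(\kappa,R)$, and it contains all large multiples of $\theta^*$.

Let $\theta_0\in U$ with $R$ large. By Theorem 3 with $T=1$, the point $\bar\theta$ is equality-stationary and feasible for (30). Hence $\bar\gamma=\|\bar\theta\|^{-L}\le\gamma^*$. On the other hand, $\bar\gamma>\gamma^*-2\tau$ by (21). The choice of $\tau$ forces $\bar\gamma=\gamma^*$. □

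## V. Deep linear networks

Consider two classes and a linear network of depth $L\ge2$ with arbitrary hidden widths. After the labels are absorbed into the inputs, the margins are

$$z_j(\theta)=a_j^\top w(\theta),\qquad w(\theta)^\top=W_L\cdots W_1,\qquad j\in[N].$$

Suppose that $a_1,\dots,a_N$ are linearly independent. Let $w_{\rm svm}$ be the minimum-norm vector with $a_j^\top w\ge1$ for all $j$.

For nonempty $A\subset[N]$, let $w_A$ be the minimum-norm solution of $a_j^\top w=1$, $j\in A$. We call $A$ *admissible* if $a_j^\top w_A\ge1$ for all $j\in[N]$. The set $[N]$ is always admissible, and $w_{[N]}$ is the least-squares interpolant of the labels.

**Proposition 1.** *Let Assumption 1 (b) hold, and let $\theta_0\in\Omega(\kappa,R)$ with $R$ sufficiently large.*

*(i) If $\int_1^\infty s(r)r^{1-L}dr=\infty$, then $w(\bar\theta)=w_{\rm svm}$.*

*(ii) If the integral is finite, then $w(\bar\theta)=w_A$ for an admissible set $A\supset\mathcal A(\theta_0)$. Conversely, for every admissible $A$, the vector $w_A$ is obtained from a nonempty open set of starting points, as in Corollary 1.*

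*Proof.* Let $B=(W_L\cdots W_2)^\top$. This vector is nonzero at every separating point, and $\nabla_{W_1}z_j=Ba_j^\top$. Hence Assumption 2 holds.

Let $A=\mathcal A(\bar\theta)$. By Theorem 2 or Theorem 3, $\bar\theta$ satisfies (5). The $W_1$-block of (5) gives

$$w(\bar\theta)=W_1^\top B=\|B\|^2\sum_{j\in A}c_ja_j.$$

Since $a_j^\top w(\bar\theta)\ge1$ for all $j$, with equality on $A$, we have $w(\bar\theta)=w_A$ and $A$ is admissible. In case (i), the $c_j$ are nonnegative. As in [7], these are then the optimality conditions for $w_{\rm svm}$. In case (ii), Theorem 3 gives $A\supset\mathcal A(\theta_0)$.

For the converse, note that $\min\{\|\theta\|^2:w(\theta)=w\}=L\|w\|^{2/L}$. The lower bound follows from the inequality of arithmetic and geometric means, and balanced rank-one factors attain it. So if $A$ is admissible, every solution of (30) has $w(\theta)=w_A$, and Corollary 1 applies. □

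**Remark 5.** In case (ii), the margin is maximized from all large separating starting points if and only if $w_{\rm svm}=w_{[N]}$. This is the situation in which every sample is a support vector [20]. Necessity follows by taking $A=[N]$. For sufficiency, an admissible $A$ has $\|w_A\|\le\|w_{[N]}\|=\|w_{\rm svm}\|$, so $w_A=w_{\rm svm}$ by uniqueness.

**Example 1.** Let $a_1=(1,0)^\top$ and $a_2=(2,\tau)^\top$ with $\tau>0$. The set $\{2\}$ is not admissible, because $a_1^\top w_{\{2\}}=2/(4+\tau^2)<1$. The other two sets give $w_{\{1\}}=w_{\rm svm}=(1,0)^\top$ and $w_{\{1,2\}}=(1,-1/\tau)^\top$.

Take any $\theta$ in the open cone $0<z_2(\theta)<z_1(\theta)$, and start (2) from a sufficiently large multiple of it. Proposition 1 gives the limits in Table I. As $\tau\to0$, the classifiers found with $\sigma_k=1$ at depths two and three become orthogonal, and the ratio of their margins tends to infinity.

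TABLE I: Exact limits in Example 1.

| Depth | $\sigma_k$ | $w(\bar\theta)$ | Margin $1/\lVert w(\bar\theta)\rVert$ |
|---|---|---|---|
| $L=2$ | $1$ | $(1,0)$ | $1$ |
| $L\ge3$ | $1$ | $(1,-1/\tau)$ | $\tau/\sqrt{1+\tau^2}$ |
| $L\ge3$ | $\lVert\theta_k\rVert^{L-2}$ | $(1,0)$ | $1$ |

## VI. Conclusion

On separable data, the residual-regularized NGM reduces the loss at the same asymptotic rate for every degree $L>1$, but the classifier it selects depends on $L$. The weights of the samples move toward the multipliers with a gain of order $\sigma_kk^{2/L-2}$. If these gains are not summable, the limit is a KKT point of the max-margin problem. If they are summable, then under the constraint qualification the method keeps its initial support vectors. A constant $\sigma_k$ is thus sufficient up to degree two and no further.

Our analysis is limited to exact full-batch quantities, to the phase after the data are separated at a large scale, and to networks with locally Lipschitz gradients. Minibatches and ReLU activations remain open.
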